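\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\boldsymbol{\xi}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title[Learning Stress Laws beyond Extremal Dependence]{Learning Stress Laws beyond Extremal Dependence: One Generator for All Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study how accurately $n$ observations determine the law of heavy-tailed risk factors given a stress event that is too rare to be observed. Gupta and Deo (2026) obtained a polynomial rate in total variation when the factors share one tail index, are fully tail dependent, and are stressed at proportional thresholds. We remove all three restrictions. Our generator extends the log-density into the unobserved region by locally fitted linear filters. One fit recovers, simultaneously, the conditional laws and probabilities of all rare joint-stress events with monotone losses, down to any polynomial probability level. For smoothness $\alpha$ and remainder order $\rho$, the minimax error exponent is $1/(2+(d-1)/\alpha+1/\rho)$, and the generator comes arbitrarily close to it. On a nonparametric class that contains independent, Clayton and $t$-copula models with unequal tail indices, and their mixtures, the error is at most $n^{-1/2+\delta}$ for all Borel events of probability at least $n^{-r}$, for any $\delta>0$ and $r<\infty$.
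\end{abstract}
\maketitle

\section{Introduction}
A stress test prescribes losses for several parts of a financial system and asks what the risk factors look like when those losses occur. The prescribed losses may differ by orders of magnitude, and the factors behind them may have very different tails. The region of interest is then not a rescaled copy of the region in which extremes have been observed.

For risk factors $\XX\sim P$ in $\R^d$ and losses $L_1,\dots,L_K$, the target is
\begin{equation}\label{eq:target}
P(\,\cdot\mid A),\qquad A=\{L_i(\XX)\ge u_i,\ i\in\mathcal J\},
\end{equation}
where $\mathcal J\subseteq[K]$ and $P(A)$ is of order $n^{-r}$, $r\ge1$. \citet{GD} estimate this law with SSGEN, which pairs a Pareto radius with an angular law learned from $n^{1-q}$ exceedances. Their main statistical result, Theorem~3, bounds the total-variation error by
\begin{equation}\label{eq:GD}
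O_P\big(n^{-(1-q)(m\wedge\ell)}+n^{-q\gamma/s}\big).
\end{equation}
Here $m$ and $\ell$ are the learning exponents of the tail index and the angular law. The density is assumed to satisfy
\begin{equation}\label{eq:GDmodel}
\sup_{\phi}\big|t^{s+d}f_{\XX}(t\phi)-\varphi^\star(\phi)\big|=O(t^{-\gamma}),
\end{equation}
with $\varphi^\star$ positive and continuous on the unit sphere of the supporting cone. The thresholds are proportional, $u_i=c_iu$, and the loss system is fixed, asymptotically homogeneous and regular. Thresholds such as $u_i=u^{c_i}$ are set aside in their footnote~2.

These restrictions are needed for radial extrapolation to work. Let $\xi_1,\xi_2\ge0$ be independent with $P(\xi_i>z)=(1+z)^{-s_i}$, and let $A=\{\xi_1\wedge\xi_2\ge u\}$. Given $A$, the ratio $(\xi_1\wedge\xi_2)/u$ is asymptotically Pareto with index $s_1+s_2$. Under SSGEN it is Pareto with the fitted radial index, which estimates $s_1\wedge s_2$. The error therefore stays bounded away from zero, whichever angular learner is used. This raises two questions.
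\begin{enumerate}
\item[\textbf{(Q1)}] \textbf{Scope:} Can one generator learn \eqref{eq:target} at a polynomial rate for arbitrary thresholds, without knowing the tail indices or which factors become large together?
\item[\textbf{(Q2)}] \textbf{Rate:} What is the best exponent, and does the added generality lower it?
\end{enumerate}
Our answers rest on a local form of self-similarity. In logarithmic coordinates, many heavy-tailed log-densities nearly satisfy a short linear recurrence around each remote point. The direction and coefficients of the recurrence vary from place to place, but they never have to be identified. Any filter of moderate norm that fits the part of the density already reconstructed also predicts the next part. We obtain three sets of results.

\medskip\noindent\textbf{i) Stress laws at arbitrary thresholds:}
Theorem~\ref{thm:main} answers \textbf{(Q1)}. If the recurrence holds up to the $\rho$th power of the density, the generated conditional laws and probabilities have error
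\[
n^{o(1)}\big(n^{-(1-q)\ell}+n^{-q\rho}\big).
\]
The bound holds simultaneously for all monotone losses and all thresholds with $n^{-r}\le P(A)\le n^{-q}$. The losses need not be homogeneous. Unequal tail indices, asymptotic independence and hidden regular variation are allowed. Model \eqref{eq:GDmodel} is a special case, with $\rho=\gamma/s$.

\medskip\noindent\textbf{ii) The optimal exponent:}
Theorem~\ref{thm:minimax} answers \textbf{(Q2)}. For $\alpha$-smooth log-densities the minimax exponent is
\begin{equation}\label{eq:nu}
\nu=\Big(2+\frac{d-1}{\alpha}+\frac1\rho\Big)^{-1}.
\end{equation}
With $\rho=\gamma/s$, this is what \eqref{eq:GD} gives for the best $q$ at the benchmark values $m=1/2$ and $\ell=\alpha/(2\alpha+d-1)$. Removing the three restrictions thus costs nothing in the exponent.

\medskip\noindent\textbf{iii) Faster rates for standard models:}
The filters also absorb higher-order power terms, so that $\rho$ is arbitrarily large in many models. Corollary~\ref{cor:rootn} then gives the rate $n^{-1/2+\delta}$ over \emph{all} Borel events of probability at least $n^{-r}$. In comparison, the exponent in \eqref{eq:GD} never exceeds $\gamma/(2\gamma+s)$. For the events considered by Gupta and Deo, Theorem~\ref{thm:radial} also removes the factor $n^{o(1)}$. It recovers \eqref{eq:GD} under their hypotheses and replaces $\gamma$ by the remainder exponent when further terms are available.

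\medskip
The guarantees are asymptotic. The factor $n^{o(1)}$ is large at practical sample sizes, and we report no experiments. As in \citet{GD}, the best $q$ is an oracle choice, although Corollary~\ref{cor:rootn} needs no knowledge of the model. We make no claim for Gaussian copulas or for tails with logarithmic corrections.

\subsection{Literature Review and Positioning}
Four lines of work bear on these results.

\paragraph{\textbf{i) Generation of stress scenarios.}}
The closest work is \citet{GD}, which builds on \citet{GDconf}. We take from it the target \eqref{eq:target} and the separation between a generic learner and an extrapolation step. \citet{Deo} constructs a generator that preserves the most likely stress configurations on the large-deviations scale.

\paragraph{\textbf{ii) Extremes without a common scale.}}
Hidden regular variation refines the limiting tail measure on cones to which that measure gives no mass \citep{LT,Res}. \citet{WT} let the components grow as different powers of one parameter and extrapolate along rays in exponential margins. Definition~\ref{def:exp} below is a quantitative, density-level version of their idea. \citet{dV} estimates polynomially small probabilities of general sets under a large deviation principle. That assumption is much less demanding than ours, and the resulting consistency is for the logarithm of the probability. We know of no earlier nonparametric polynomial rate for conditional laws that holds simultaneously across these regimes.

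\paragraph{\textbf{iii) Bias correction and lower bounds.}}
Threshold bias is removed for univariate tails by \citet{BJS} and for tail dependence functions by \citet{FHM}. \citet{Zhou} projects out finitely many bias terms in inference on the tail index. Our target is the law at a finite stress level, so such terms have to be carried forward to that level. Our lower bound perturbs the density beyond a high threshold, following \citet{HW}. See \citet{ZB} for minimax estimation of extremal dependence in Wasserstein distance.

\paragraph{\textbf{iv) Estimation under unknown structure.}}
The idea of fitting a norm-constrained filter to its own residual, and comparing it with an unknown filter by commutativity, is due to \citet{JN}. They treat denoising and prediction in Gaussian noise. We iterate such a step on its own output across a region without data, while the unknown filter changes direction. Our pilot estimator selects a direction by the pairwise convolution rule of \citet{GL}. Theorem~\ref{thm:radial} compares power sums through interpolation polynomials, as in \citet{Turan} and \citet{WY}.

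\begin{table}[t]
\centering\small
\caption{Conditions behind each guarantee.}
\begin{tabularx}{\textwidth}{@{}XX@{}}
\toprule
\textbf{Result}&\textbf{Conditions}\\
\midrule
Simultaneous rate (Theorem~\ref{thm:main})&Assumptions~\ref{as:env}--\ref{as:pilot}\\
Minimax exponent (Theorem~\ref{thm:minimax})&Assumptions~\ref{as:env}--\ref{as:rec}; H\"older smoothness\\
Nearly parametric rate (Corollary~\ref{cor:rootn})&Assumption~\ref{as:env}; Definition~\ref{def:exp}\\
Radial rate without loss (Theorem~\ref{thm:radial})&Assumption~\ref{as:rad}; angular learning rate\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{\textbf{Paper Outline}}
Section~\ref{sec:setup} describes the model and gives examples. Section~\ref{sec:alg} constructs the generator, and Section~\ref{sec:rates} states its guarantees. The appendices contain all proofs.

\paragraph{\textbf{Notation}}
We write $|y|$ for the $\ell_1$ norm, $\|z\|$ for the Euclidean norm, and $\Delta=\{\theta\in\R_+^p:|\theta|=1\}$. Vector inequalities are componentwise. To \emph{clip} a number to an interval is to replace it by the nearest point of that interval. The constants $c,C>0$ may change between lines and do not depend on $n$. Throughout, $q\in(0,1)$ and
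\[
k_n=n^{1-q},\qquad h=(\log n)^{1/2},\qquad H=(\log n)^{2/3},\qquad D=\log n\,\log\log n .
\]

\section{Problem Setup and Modeling Assumptions}\label{sec:setup}
We observe $n$ independent copies of $\XX$, supported on a closed cone $\mathcal E$. We describe $\XX$ by coordinates $(Y,W)\in\R_+^p\times\Theta$, where $\Theta$ carries a probability measure $\sigma$. Two charts are used.
\begin{itemize}
\item In the \emph{polar chart}, $p=1$, $Y=\log(\|\XX\|/r_0)$, $W=\XX/\|\XX\|$, and $\sigma$ is normalized surface measure. This chart covers $\{\|\XX\|\ge r_0\}$.
\item In the \emph{coordinate chart}, $\mathcal E$ is $\R_+^d$ or $\R^d$, $p=d$, $Y_i=\log(1+|\xi_i|)$, $W$ is the vector of signs, and $\sigma$ is uniform on the possible signs.
\end{itemize}
Let $f=e^\lambda$ be the density of $P$ in the chart with respect to $dy\,\sigma(dw)$. Events are identified with their images in the chart. The \emph{cell} at $y$ is $Q_y=(y+[0,1)^p)\times\Theta$, and its mass is $\pi(y)=P(Q_y)$. The \emph{lattice cells} are $Q_j$, $j\in\mathbb N_0^p$. For $a\in\{1,\infty\}$, we write $\|\cdot\|_{a,y}$ for the norm of $L^a(Q_y)$.

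\begin{assumption}[\textbf{Power-law envelope}]\label{as:env}
There is $C_0\ge1$ such that, for all arguments,
\[
|\lambda(y,w)-\lambda(y',w')|\le C_0(1+|y-y'|),\qquad
-C_0(1+|y|)\le\lambda(y,w)\le C_0-|y|/C_0 .
\]
\end{assumption}

This places the density between two power laws and rules out abrupt changes. The next condition takes the place of \eqref{eq:GDmodel}. Put $U_y=\{y'\in\R_+^p:|y'-y|\le|y|^{3/4}\}$.

\begin{assumption}[\textbf{Local self-similarity of order $\rho$}]\label{as:rec}
There are $\rho>0$ and $M\in\mathbb N$ such that each $y$ with $|y|\ge C_0$ admits a direction $\theta\in\Delta$ with $|y|^{3/4}\theta\le y$, and numbers $\gamma_1,\dots,\gamma_M\in[0,C_0]$, with the following property. For every $w$ and every segment $\{x+t\theta:0\le t\le\tau\}\subset U_y$, some solution $g$ of $\prod_{i=1}^M(\frac{d}{dt}+\gamma_i)g=0$ satisfies
\[
|\lambda(x+t\theta,w)-g(t)|\le C_0\,f(x+t\theta,w)^\rho,\qquad 0\le t\le\tau .
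\]
\end{assumption}

When $M=2$ and $\gamma_1=\gamma_2=0$, the function $g$ is affine, so the density is locally a power law in one direction. Larger $M$ allows correction terms $e^{-\gamma_it}$. The direction and the exponents are unknown and may depend on $y$. The solution $g$ may change arbitrarily from one segment to another. A convenient sufficient condition is regular variation with a rate along every power curve.

\begin{definition}[\textbf{Directional expansions}]\label{def:exp}
A function $u$ on $\R_+^p\times\Theta$ has an \emph{expansion of order $\Gamma>0$ along $\theta\in\Delta$} if there are constants $C$ and $\beta$, finitely many $\gamma_i>0$, and functions with $|b_0(x,w)|\le C(1+|x|)$ and $|b_i(x,w)|\le Ce^{C|x|}$, such that
\begin{equation}\label{eq:exp}
\Big|u(x+t\theta,w)-\beta t-b_0(x,w)-\sum_{i\ge1}b_i(x,w)e^{-\gamma_it}\Big|\le Ce^{C|x|-\Gamma t}
\end{equation}
for all $x\in\R_+^p$, $w\in\Theta$ and $t\ge C(1+|x|)$. The class $\mathcal G$ consists of the functions that are smooth in $y$, have bounded derivatives of each positive order, and have expansions of every order along every $\theta$.
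\end{definition}

No uniformity or continuity in $\theta$ is required.

\begin{lemma}\label{lem:suff}
\textup{(i)} Under \eqref{eq:GDmodel}, Assumptions~\ref{as:env} and~\ref{as:rec} hold in the polar chart, for large $r_0$, with $M=2$ and $\rho=\gamma/s$.

\textup{(ii)} Let Assumption~\ref{as:env} hold. If $\lambda$ has an expansion of some positive order along each $\theta$, then Assumption~\ref{as:rec} holds for some $\rho>0$. If $\lambda\in\mathcal G$, it holds for every $\rho>0$. In both cases $M$ and $C_0$ are taken sufficiently large.
\end{lemma}

\begin{lemma}\label{lem:closure}
$\mathcal G$ is a vector space containing the constants. If $u_1,\dots,u_N\in\mathcal G$, it also contains:
\begin{enumerate}
\item[(a)] $u(y_i)$, where $u$ is smooth on $[0,\infty)$ and $u(t)=\beta t+G(e^{-\gamma_1t},\dots,e^{-\gamma_Nt})$ for large $t$, with $\gamma_k>0$ and $G$ smooth near $0$;
\item[(b)] $\log\sum_kc_k(w)e^{u_k}$, where the $c_k$ are bounded and the sum is at least $c\max_ke^{u_k}$;
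\item[(c)] $G(e^{u_1},\dots,e^{u_N})$, where $G$ is smooth on $\R^N$ and all $u_k\le0$.
\end{enumerate}
\end{lemma}

In each example below, Assumption~\ref{as:env} holds and $\lambda\in\mathcal G$ in the coordinate chart. The marginal tail indices $s_1,\dots,s_d>0$ are arbitrary.

\begin{example}[\textbf{Independent and Clayton claims}]\label{ex:clayton}\em
Independent claims with $P(\xi_i>z)=(1+z)^{-s_i}$ have $\lambda=\text{const}-\sum_is_iy_i$. Joining these margins by a survival Clayton copula with parameter $\kappa>0$ gives
\[
\lambda=\text{const}+\kappa\sum_is_iy_i-(d+1/\kappa)\log\Big(\sum_ie^{\kappa s_iy_i}-d+1\Big),
\]
to which Lemma~\ref{lem:closure}(a) and (b) apply.
\end{example}

\begin{example}[\textbf{$t$-copula with unequal margins}]\label{ex:t}\em
Let $T_s$ be the Student distribution function. Join the margins $T_{s_i}$ by a $t$-copula with $s_0$ degrees of freedom and nonsingular correlation matrix $\Sigma$. With $\Psi_i(y)=T_{s_0}^{-1}(T_{s_i}(e^y-1))$ and $\zeta_i=w_i\Psi_i(y_i)$,
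\[
\lambda=\text{const}+\sum_i\log\Psi_i'(y_i)-\tfrac12(s_0+d)\log(1+\zeta^\intercal\Sigma^{-1}\zeta/s_0).
\]
For large $z$, $z^s(1-T_s(z))$ is an analytic function of $1/z$ that is positive at $0$. By the inverse function theorem, $e^{-s_iy/s_0}\Psi_i(y)$ is, for large $y$, an analytic function of $(e^{-y},e^{-s_iy/s_0})$ that is positive at the origin. Hence $u_i=\log(1+\Psi_i)$ and $\log\Psi_i'$ are of type (a). Substituting $\zeta_i=w_i(e^{u_i}-1)$ shows that the last logarithm is of type (b). Assumption~\ref{as:env} follows from $\lambda=\sum_iu_i-(s_0+d)\max_iu_i+O(1)$.
\end{example}

\begin{example}[\textbf{Blocks, mixtures and reweighting}]\label{ex:mix}\em
Both properties are preserved by concatenating independent blocks and, by (b), by finite mixtures with a common support. Mixing independent claims of index $s$ with Clayton claims of index $s'\in(s,2s)$ produces hidden regular variation. By (c), the density may also be reweighted by any smooth positive function, on the closed simplex, of the shares $(1+|\xi_i|)/\sum_k(1+|\xi_k|)$. The class is therefore infinite-dimensional.
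\end{example}

\section{Stress Generation by Local Extrapolation}\label{sec:alg}
We start from a pilot estimate $\widetilde f$ of $f$, which is used only on lattice cells that hold at least $k_n$ observations. The remaining cells are filled one at a time, moving away from the origin.

A \emph{filter} with lags in $V\subset\R_+^p$ is a finite linear combination of shifts,
\[
(Fu)(y,w)=\sum_{v\in V}c_v\,u(y-v,w),\qquad \|F\|=\sum_v|c_v| .
\]
At the lattice cell $Q_j$, the admissible lags and the fitting criterion are
\begin{equation}\label{eq:crit}
V_j=\{v\in\R_+^p:2v\le j,\ h\le|v|\le H\},\qquad
J_j(F)=\sup_{v\in V_j}\|\widehat\lambda-F\widehat\lambda\|_{a,j-v}.
\end{equation}
Once $h>p$, both $J_j(F)$ and the restriction of $F\widehat\lambda$ to $Q_j$ involve only lattice cells $Q_{j'}$ with $|j'|<|j|$. The recursion in Algorithm~\ref{alg} is thus well defined, and each fit is a convex program.

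\begin{algorithm}[h]
\small
\caption{Tail generation by locally fitted filters}\label{alg}
\KwIn{The sample, a pilot $\widetilde f$, $q\in(0,1)$ and $a\in\{1,\infty\}$}
\KwOut{A measure $\widehat P$; scenarios for an event $A$ are drawn from $\widehat P(\cdot\mid A)$}
\textbf{I) Training step.} For $|j|\le D$, let $n_j$ be the number of observations in $Q_j$. Call $Q_j$ \emph{observed} if $n_j\ge k_n$, and \emph{extrapolated} otherwise. On an observed cell, let $\widehat\lambda$ be $\log\widetilde f_+$ clipped to $[\log(n_j/n)-H,\ \log(n_j/n)+H]$\;
\textbf{II) Extrapolation step.} Visit the extrapolated cells in increasing order of $|j|$. Let $\widehat F$ minimize $J_j$, to within $1/n$, among filters with lags in $V_j$ and $\|F\|\le\log n$. Take $\widehat F=0$ if $V_j$ is empty. Set $\widehat\lambda=\widehat F\widehat\lambda$ on $Q_j$\;
\textbf{III) Output step.} On each extrapolated cell, clip $\widehat\lambda$ to within $H$ of its mean over that cell. Let $\widehat P$ have density $\widehat f=e^{\widehat\lambda}$ on the cells with $|j|\le D$, and density zero elsewhere\;
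\end{algorithm}

The range of lags balances two effects. Each application of a filter may multiply the error by a power of $\log n$, and the lower bound $h$ limits the number of successive applications to $O(D/h)$. The upper bound $H=o(\log n)$ stops the filters from reaching back to cells where the recurrence is polynomially less accurate. The algorithm does not use $M$, $C_0$, $\rho$, the losses or the stress levels.

\section{Data-Driven Convergence Guarantees}\label{sec:rates}
Any pilot with the following accuracy may be used.

\begin{assumption}[\textbf{Pilot accuracy}]\label{as:pilot}
There is $\ell\in(0,1/2]$ such that, with probability tending to one,
\[
\|\widetilde f/f-1\|_{a,j}\le e^{H}\big(k_n^{-\ell}+\pi(j)^\rho\big)
\quad\text{for all lattice cells with }\pi(j)\ge n^{-q}/2 .
\]
\end{assumption}

For $a=1$ this is a total-variation learning rate on cells that contain many observations. Define the error at an event $A$ by
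\[
\Err(A)=\TV\big(\widehat P(\cdot\mid A),P(\cdot\mid A)\big)+\Big|\frac{\widehat P(A)}{P(A)}-1\Big|,
\]
where the first term is set to one if $\widehat P(A)=0$.

\subsection{Convergence Rates for Stress Laws}
Let $\bar A$ be the union of the lattice cells that meet $A$. For $r\ge1$, consider the classes of Borel events
\begin{align*}
\mathcal A_1&=\{A:\ n^{-r}\le P(A)\le n^{-q},\ P(\bar A)\le e^HP(A)\},\\
\mathcal A_\infty&=\{A:\ P(A)\ge n^{-r},\ \pi(j)\le e^Hn^{-q}\text{ whenever }Q_j\text{ meets }A\}.
\end{align*}
Clearly $\mathcal A_1\subset\mathcal A_\infty$. The larger class places no condition on the shape of $A$.

Write $\mathcal S(u)=\{L_i\ge u,\ i\in\mathcal J\}$ for the stress region of a regular, asymptotically homogeneous system. We use two facts about it, established under \eqref{eq:GDmodel} in the course of proving Proposition~1 of \citet{GD}: for large $u$,
\begin{equation}\label{eq:regular}
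\mathcal S(u)\subset\{\|z\|>cu\},\qquad P(\mathcal S(u))\asymp u^{-s}.
\end{equation}

\begin{lemma}\label{lem:events}
\textup{(i)} In the coordinate chart, under Assumption~\ref{as:env} and for large $n$, $\mathcal A_1$ contains every event \eqref{eq:target} with componentwise nondecreasing losses and $n^{-r}\le P(A)\le n^{-q}$.

\textup{(ii)} In the polar chart, under \eqref{eq:GDmodel} and for large $n$, $\mathcal A_1$ contains every $\mathcal S(u)$ with probability in that range. If SSGEN estimates $s$ at rate $O_P(k_n^{-m})$ and the angular law at rate $O_P(k_n^{-\ell})$ in total variation, its tail density, extended to the whole chart, satisfies Assumption~\ref{as:pilot} with $a=1$, $\rho=\gamma/s$ and exponent $m\wedge\ell$.
\end{lemma}

The reinsurance and fire-sale losses in Examples~1 and~3 of \citet{GD} are nondecreasing. Part (i) covers them for all exposure matrices and thresholds at once.

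\begin{theorem}[\textbf{Simultaneous rate for stress laws}]\label{thm:main}
Suppose Assumptions~\ref{as:env}--\ref{as:pilot} hold. There is $C=C(C_0,\rho)$ such that, for every $r\ge1$, with probability tending to one,
\[
\sup_{A\in\mathcal A_a}\Err(A)\le\exp\{C(\log n)^{2/3}\}\,\big(n^{-(1-q)\ell}+n^{-q\rho}\big).
\]
This holds for all choices of the approximate minimizers in Algorithm~\ref{alg}. The convergence is uniform over any family of laws with common $(M,C_0,\rho)$ on which Assumption~\ref{as:pilot} holds uniformly.
\end{theorem}

By Lemmas~\ref{lem:suff}(i) and~\ref{lem:events}(ii), Theorem~\ref{thm:main} contains \eqref{eq:GD} up to the subpolynomial factor. Its bound does not depend on $r$, and the event may be chosen after seeing the data. The same bound applies to the conditional law of every measurable stress summary.

\subsection{The Minimax Exponent}
In this subsection we use the coordinate chart with $d\ge2$. Let $\mathcal P=\mathcal P(\alpha,\rho,M,C_0)$ be the set of laws that satisfy Assumptions~\ref{as:env} and~\ref{as:rec} and for which $\lambda(\cdot,w)-\lambda(y,w)$ has H\"older $C^\alpha$ norm at most $C_0$ on $y+[0,4]^d$, for all $y$ and $w$.

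Isotropic smoothing would give $\ell=\alpha/(2\alpha+d)$. One dimension can be saved, because up to the error in Assumption~\ref{as:rec} the density is very smooth in an unknown local direction. Put $\ell_\alpha=\alpha/(2\alpha+d-1)$.

\begin{proposition}\label{prop:pilot}
For each $\ell\in(0,\ell_\alpha)$ there is a pilot, depending only on $(\alpha,\ell,q)$, that satisfies Assumption~\ref{as:pilot} with $a=\infty$ uniformly over $\mathcal P$. If $\alpha(\ell_\alpha-\ell)\ge1/2$, the term $\pi(j)^\rho$ can be omitted. With this pilot, Theorem~\ref{thm:main} remains valid when $V_j$ is replaced by $V_j\cap n^{-1}\mathbb Z^d$. Each fit is then a linear program whose size is polynomial in $n$ for fixed $d$.
\end{proposition}

\begin{theorem}[\textbf{Minimax exponent}]\label{thm:minimax}
Fix $\alpha,\rho>0$ and $r\ge1$, and let $\nu$ be given by \eqref{eq:nu}.
\begin{enumerate}
\item[(i)] For every $\delta>0$ there are $\ell$ and $q$ for which the following holds with probability tending to one, uniformly over $\mathcal P$. Algorithm~\ref{alg} with the pilot above satisfies $\Err(A)\le n^{-\nu+\delta}$ for all events \eqref{eq:target} with nondecreasing losses and $n^{-r}\le P(A)\le n^{-1}$.
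\item[(ii)] Let $\mathcal E=\R_+^d$, let $M$ and $C_0$ be sufficiently large, and put $A_n=\{\min_i\xi_i\ge n^r-1\}$. There is $c>0$ such that, for large $n$, every estimator $\widehat\Pi$ satisfies
\[
\sup_{P\in\mathcal P:\ P(A_n)=n^{-r}}\mathbb P\Big(\TV\big(\widehat\Pi,P(\cdot\mid A_n)\big)\ge cn^{-\nu}\Big)\ge\frac12 .
\]
\end{enumerate}
\end{theorem}

In terms of the exponent, learning all these stress laws is no harder than learning one of them at equal thresholds. On $\mathcal G$, both $\alpha$ and $\rho$ can be taken arbitrarily large.

\begin{corollary}[\textbf{Nearly parametric rate for all events}]\label{cor:rootn}
For each $\delta\in(0,1/2)$ there is a generator, depending only on $\delta$ and $\mathcal E$, with the following property. If Assumption~\ref{as:env} holds and $\lambda\in\mathcal G$, then for every $r\ge1$,
\[
\mathbb P\Big(\sup_{A:\ P(A)\ge n^{-r}}\Err(A)\le n^{-1/2+\delta}\Big)\to1 .
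\]
This applies to all the laws in Examples~\ref{ex:clayton}--\ref{ex:mix}.
\end{corollary}

\subsection{Sharper Rates in the Radial Model}
When the direction of self-similarity is known to be radial, one extrapolation step suffices.

\begin{assumption}[\textbf{Radial expansion}]\label{as:rad}
There are $N\ge1$, $s,\Gamma>0$, exponents $0=\gamma_0<\gamma_1<\dots<\gamma_{N-1}$ and bounded measurable functions $\varphi_i$, with $\inf\varphi_0>0$, such that
\[
\sup_\phi\Big|t^{s+d}f_{\XX}(t\phi)-\sum_{i<N}\varphi_i(\phi)t^{-\gamma_i}\Big|=O(t^{-\Gamma}).
\]
\end{assumption}

The coefficients $\varphi_i$ with $i\ge1$ may vanish. We assume that $N$ and a number $\underline\gamma\in(0,\gamma_1]$ are known; if $N=1$, take $\underline\gamma=1$.

Let $t_n$ be the $\lfloor k_n\rfloor$th largest observed radius. For $0\le k<2N$, let $\widehat\varphi_k$ estimate the angular density given $\|\XX\|>e^kt_n$. Let $\widehat G_k$ be $\widehat\varphi_k$ times the fraction of the radii above $t_n$ that exceed $e^kt_n$. Choose $\widehat c_i\in L^1(\Theta)$ and $\widehat z_i\in(0,1)$ to minimize, to within $1/n$,
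\begin{equation}\label{eq:prony}
\max_{k<2N}\Big\|\sum_{i<N}\widehat c_i\widehat z_i^{\,k}-\widehat G_k\Big\|_1
\quad\text{subject to}\quad\|\widehat c_0\|_1\ge\tfrac12,\quad \widehat z_i\le e^{-\underline\gamma}\widehat z_0\ \ (i\ge1).
\end{equation}
Let $\widehat P^{\rm rad}$ have density $\big(-\sum_i\widehat c_i(\phi)\widehat z_i^{\,x}\log\widehat z_i\big)_+$ in the variables $x=\log(\|z\|/t_n)\ge0$ and $\phi=z/\|z\|$.

\begin{theorem}[\textbf{Radial rate}]\label{thm:radial}
Let Assumption~\ref{as:rad} hold, and put $\eps_n=n^{-(1-q)\ell}+n^{-q\Gamma/s}$ with $\ell\in(0,1/2]$. Suppose each $\widehat\varphi_k$ has $L^1$ error $O_P(\eps_n)$. If $\mathcal S(u)$ satisfies \eqref{eq:regular} and $u_n/n^{q/s}\to\infty$, then
\[
\sup_{u\ge u_n}\TV\big(\widehat P^{\rm rad}(\cdot\mid\mathcal S(u)),P(\cdot\mid\mathcal S(u))\big)=O_P(\eps_n).
\]
\end{theorem}

For $N=1$ and $\Gamma=\gamma$ one may take $\widehat\varphi_1=\widehat\varphi_0$, since the two angular densities differ by $O_P(t_n^{-\gamma})$. The hypotheses behind \eqref{eq:GD} then imply those of Theorem~\ref{thm:radial}. The model in Section~6 of \citet{GD} has $s=\gamma$, so \eqref{eq:GD} gives at best the exponent $\ell/(1+\ell)$. That model satisfies Assumption~\ref{as:rad} with $N=2$ and every $\Gamma$. Taking $q$ small, Theorem~\ref{thm:radial} gives every exponent below $\ell$.

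\appendix
\section{Proofs of Main Results}
We repeatedly use a normalization bound that also appears in \citet{GD}. If $g\ge0$ has $Z'=\int_Ag>0$ and $Z=\int_Af$, then
\begin{equation}\label{eq:norm}
\frac12\int_A\Big|\frac g{Z'}-\frac fZ\Big|\le\frac{\int_A|g-f|+|Z'-Z|}{2Z}\le\frac1Z\int_A|g-f| .
\end{equation}
If $Z'=0$, the right side equals one, in agreement with our convention.

\subsection{Proof of Theorem~\ref{thm:main}}
Throughout, $n$ is large in terms of $(p,M,C_0,\rho,q,\ell,r)$. Put
\[
B=\log n,\qquad\eps_n=k_n^{-\ell}+n^{-q\rho},\qquad e_0=e^{(3+3\rho C_0)H}\eps_n\ge1/n .
\]
Call $Q_j$ \emph{relevant} if $|j|\le D$ and $\pi(j)\le e^{3C_0H}n^{-q}$. Assumption~\ref{as:env} gives, for all $y$ and $w$,
\begin{equation}\label{eq:compare}
|\lambda(y,w)-\log\pi(j)|\le C_0(1+p+|y-j|).
\end{equation}
Until Step~4, $\widehat\lambda$ denotes the function before the output step.

\smallskip\noindent\textbf{Step 1: Observed cells.}
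By Bernstein's inequality, outside an event of probability at most $2(D+1)^pe^{-ck_n}$,
\[
|n_j/n-\pi(j)|\le\tfrac12\max\{\pi(j),n^{-q}\}\qquad\text{for all }|j|\le D .
\]
We work on the intersection of this event with the event in Assumption~\ref{as:pilot}. The rest of the proof is deterministic.

An extrapolated cell has $\pi(j)\le2n^{-q}$ and is therefore relevant. An observed cell has $\pi(j)\ge n^{-q}/2$ and $n_j/(n\pi(j))\in[1/2,2]$. On such a cell, \eqref{eq:compare} shows that $\lambda$ lies in the clipping interval. Hence, pointwise,
\begin{equation}\label{eq:obs}
|e^{\widehat\lambda}/f-1|\le|\widetilde f/f-1|,\qquad|\widehat\lambda-\lambda|\le e^{2H}|\widetilde f/f-1| .
\end{equation}
It follows that $\|\widehat\lambda-\lambda\|_{a,j}\le e_0$ on every relevant observed cell.

\smallskip\noindent\textbf{Step 2: A comparison filter.}
Let $Q_j$ be extrapolated. By \eqref{eq:compare} and the lower envelope in Assumption~\ref{as:env}, $|j|\ge c\log n$. Thus $|j|^{3/4}\ge2H+2p$. Also by \eqref{eq:compare},
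\begin{equation}\label{eq:local}
f(y,w)\le e^{3C_0H}n^{-q}\qquad\text{whenever }|y-j|\le2H+2p .
\end{equation}
Take $\theta$ and $\gamma_1,\dots,\gamma_M$ from Assumption~\ref{as:rec} at $j$. Let $S$ be the shift with lag $2h\theta$, and define $F^*$ by
\[
I-F^*=\prod_{i=1}^M(I-e^{-2h\gamma_i}S).
\]
The lags of $F^*$ are $2ih\theta$, $1\le i\le M$. They lie in $V_j$ because $2Mh\le H$ and $2H\theta\le|j|^{3/4}\theta\le j$. Since $\|F^*\|\le2^M\le B$, the filter $F^*$ is feasible.

The solutions of the differential equation in Assumption~\ref{as:rec} are combinations of the functions $t^ke^{-\gamma_it}$, with $k$ less than the multiplicity of $\gamma_i$. The operator $I-F^*$ annihilates each of them. For $v\in V_j\cup\{0\}$ and $(y,w)\in Q_{j-v}$, the segment from $y-2Mh\theta$ to $y$ lies in $\R_+^p$ and within distance $2H+p$ of $j$. Assumption~\ref{as:rec} and \eqref{eq:local} therefore give
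\begin{equation}\label{eq:oracle}
|(I-F^*)\lambda|\le2^MC_0e^{3\rho C_0H}n^{-q\rho}\le e_0/2
\quad\text{on }Q_{j-v},\quad v\in V_j\cup\{0\}.
\end{equation}
Below we use only the weaker bound $e_0$.

\smallskip\noindent\textbf{Step 3: Propagation of the error.}
Put $\Lambda=9\cdot2^pB^2$. We show by induction on $|j|$ that
\begin{equation}\label{eq:induct}
\|\widehat\lambda-\lambda\|_{a,j}\le e_0\Lambda^{2|j|/h}\qquad\text{on every relevant cell.}
\end{equation}
Step~1 covers the observed cells, so let $Q_j$ be extrapolated. For $v,v'\in V_j$, each of $Q_{j-v}$ and $Q_{j-v-v'}$ is covered by at most $2^p$ lattice cells $Q_{j'}$. These satisfy $|j'|\le|j|-h/2$ and $|j'-j|\le2H+p$, and they are relevant by \eqref{eq:local}. By induction, the $L^a$ norm of $\widehat\lambda-\lambda$ on each $Q_{j-v}$ and $Q_{j-v-v'}$ is at most
\[
e_1=2^pe_0\Lambda^{2|j|/h-1}\ge e_0 .
\]
With \eqref{eq:oracle}, this gives $J_j(F^*)\le(2+B)e_1$, and hence $J_j(\widehat F)\le(3+B)e_1$. Replacing $\widehat\lambda$ by $\lambda$ in the criterion costs at most $(1+B)e_1$, so
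\begin{equation}\label{eq:fitted}
\|(I-\widehat F)\lambda\|_{a,j-v}\le(4+2B)e_1,\qquad v\in V_j .
\end{equation}
We now transfer this bound to $Q_j$ itself. Shifts commute, and $v+v'\le j$ for $v,v'\in V_j$. Thus, on $Q_j$,
\[
(I-\widehat F)\lambda=(I-\widehat F)(I-F^*)\lambda+F^*(I-\widehat F)\lambda .
\]
The first term has norm at most $(1+B)e_1$ by \eqref{eq:oracle}. The second has norm at most $B(4+2B)e_1$ by \eqref{eq:fitted}. Since $\widehat\lambda-\lambda=\widehat F(\widehat\lambda-\lambda)-(I-\widehat F)\lambda$ on $Q_j$,
\[
\|\widehat\lambda-\lambda\|_{a,j}\le(1+6B+2B^2)e_1\le9B^2e_1=e_0\Lambda^{2|j|/h}.
\]
This proves \eqref{eq:induct}. Moreover,
\[
(2D/h)\log\Lambda=O\big((\log n)^{1/2}(\log\log n)^2\big)=o(H),
\]
so the error on each relevant cell is at most $e^He_0$, which tends to zero.

\smallskip\noindent\textbf{Step 4: From cells to events.}
On an extrapolated cell, the means of $\widehat\lambda$ and $\lambda$ differ by at most one, and $\lambda$ oscillates by at most $C_0(1+p)$. Hence $\lambda$ lies in the final clipping interval. Clipping does not increase the pointwise error and leaves it at most $2H$. Using $|e^x-1|\le e^{2H}|x|$ for $|x|\le2H$, and \eqref{eq:obs} on observed cells, we obtain
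\begin{equation}\label{eq:cell}
\|\widehat f/f-1\|_{a,j}\le e^{3H}e_0\qquad\text{on every relevant cell.}
\end{equation}
The cells with $|j|>D$ have total mass at most $Ce^{-D/(2C_0)}\le n^{-r-1}$, and $\widehat f=0$ on them. Every other cell that meets an event of $\mathcal A_\infty$ is relevant. If $a=\infty$ and $A\in\mathcal A_\infty$, then \eqref{eq:cell} yields
\[
\int_A|\widehat f-f|\le e^{3H}e_0P(A)+n^{-r-1}.
\]
If $a=1$ and $A\in\mathcal A_1$, we use $f\le C\pi(j)$ on $Q_j$ to get
\[
\int_A|\widehat f-f|\le Ce^{3H}e_0P(\bar A)+n^{-r-1}\le Ce^{4H}e_0P(A)+n^{-r-1}.
\]
In both cases \eqref{eq:norm} gives $\Err(A)\le2\int_A|\widehat f-f|/P(A)\le e^{5H}e_0$. The theorem follows with $C=8+3\rho C_0$. \qed

\subsection{Proof of Proposition~\ref{prop:pilot}}
We treat the finitely many sign vectors separately and suppress $w$. Put
\[
\eta=\ell_\alpha-\ell,\qquad b=k_n^{-1/(2\alpha+d-1)},\qquad b_1=k_n^{-\eta}.
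\]
Fix an integer $m_0\ge\max\{\alpha,1/\eta\}$ and a bounded function $\kappa$ on $[0,1]$ with $\int\kappa=1$ and $\int t^k\kappa(t)\,dt=0$ for $1\le k\le m_0$. For $\theta\in\Delta_n=\Delta\cap n^{-1}\mathbb Z^d$, let $i$ index a largest coordinate of $\theta$, and define
\[
K_\theta u(y)=\int_{[0,1]^d}u\Big(y+b_1t_i\theta+b\sum_{k\ne i}t_k\mathbf e_k\Big)\prod_k\kappa(t_k)\,dt ,
\]
where $\mathbf e_k$ are the coordinate vectors. These operators commute, and their displacements lie in $[0,2]^d$. The Jacobian of the displacement is $b_1\theta_ib^{d-1}\ge b_1b^{d-1}/d$. Hence $K_\theta$ and $K_\theta K_{\theta'}$ have kernels with $L^1$ norm at most $C$ and supremum at most $C/(b_1b^{d-1})$.

Let $\widetilde f_\theta$ and $\widetilde f_{\theta,\theta'}=\widetilde f_{\theta',\theta}$ be the corresponding kernel estimators, which are unbiased for $K_\theta f$ and $K_\theta K_{\theta'}f$. At each $y\in n^{-1}\mathbb N_0^d$, let $\widehat\theta$ minimize
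\[
Z(\theta)=\max_{\theta'\in\Delta_n}|\widetilde f_{\theta,\theta'}(y)-\widetilde f_{\theta'}(y)|
\]
over $\Delta_n$. Set $\widetilde f=\widetilde f_{\widehat\theta}(y)$ on $y+[0,1/n)^d$.

\smallskip\noindent\textbf{Step 1: Noise.}
Consider grid points $y$ in cells with $\pi(j)\ge n^{-q}/2$. They satisfy $f(y)\ge cn^{-q}$ and $|y|\le C\log n$, so there are polynomially many. Each summand of a kernel estimator is bounded by $C/(b_1b^{d-1})$ and has variance at most $Cf(y)/(b_1b^{d-1})$. By Bernstein's inequality, a deviation from the mean larger than $k_n^{-\ell}f(y)$ has probability at most
\[
2\exp(-ck_n^{1-2\ell}b_1b^{d-1})=2\exp(-ck_n^\eta).
\]
With probability tending to one, no such deviation occurs for any $y,\theta,\theta'$.

\smallskip\noindent\textbf{Step 2: Bias.}
We claim that some $\theta^*\in\Delta_n$ satisfies
\begin{equation}\label{eq:bias}
\sup_{y'\in y+[0,2]^d}|K_{\theta^*}f(y')-f(y')|\le C\beta_y,\qquad
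\beta_y=\big(k_n^{-\ell}+f(y)^\rho\big)f(y).
\end{equation}
For bounded $|y|$ this is immediate, because $f(y)^\rho\ge c$. Otherwise $y+[0,4]^d\subset U_y$. Take $\theta$ from Assumption~\ref{as:rec} at $y$, and $\theta^*\in\Delta_n$ within $d/n$ of it.

The function $f/f(y)$ has bounded $C^\alpha$ norm on $y+[0,4]^d$. Integrating out the $d-1$ transverse variables thus costs $Cb^\alpha f(y)$, and replacing $\theta^*$ by $\theta$ costs $Cn^{-(\alpha\wedge1)}f(y)$. Both are at most $Ck_n^{-\ell}f(y)$. It remains to compare $\int\kappa(t)f(y'+b_1t\theta)\,dt$ with $f(y')$.

For $0\le t\le1$, Assumption~\ref{as:rec} gives $f(y'+t\theta)=e^{g(t)}+O(f(y)^{1+\rho})$, where $e^g\le Cf(y)$ and $|g|\le C\log n$. Solutions of the differential equation satisfy $\sup_{[0,1]}|g^{(k)}|\le C_k\sup_{[0,1]}|g|$. Indeed, both suprema are continuous in the exponents and the initial data, and the second is positive on the compact set of exponents in $[0,C_0]^M$ and initial data of norm one. Therefore $|(e^g)^{(m_0)}|\le C(\log n)^{m_0}f(y)$. Taylor's theorem bounds the remaining error by
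\[
C\big((b_1\log n)^{m_0}+f(y)^\rho\big)f(y).
\]
Since $b_1^{m_0}\le1/k_n$, this proves \eqref{eq:bias}.

If $\alpha\eta\ge1/2$, H\"older smoothness alone bounds the bias by $C(b_1^\alpha+b^\alpha)f(y)\le Ck_n^{-\ell}f(y)$ for every direction. The term $f(y)^\rho$ can then be dropped from $\beta_y$.

\smallskip\noindent\textbf{Step 3: Selection.}
Steps~1 and~2 give $Z(\theta^*)\le C\beta_y$ and $|\widetilde f_{\theta^*}(y)-f(y)|\le C\beta_y$. By the symmetry of $\widetilde f_{\theta,\theta'}$,
\[
|\widetilde f_{\widehat\theta}(y)-\widetilde f_{\theta^*}(y)|\le Z(\theta^*)+Z(\widehat\theta)\le2Z(\theta^*).
\]
Hence $|\widetilde f(y)-f(y)|\le C\beta_y$. Extending to the grid cube adds a relative error $O(n^{-(\alpha\wedge1)})$. As $f(y)\asymp\pi(j)$, Assumption~\ref{as:pilot} follows.

\smallskip\noindent\textbf{Step 4: Discrete lags.}
Round the lags of $F^*$ down to $n^{-1}\mathbb Z^d$. They remain in $V_j$, and $F^*\lambda$ changes by $O(n^{-(\alpha\wedge1)})$, which is at most $e_0/2$. So \eqref{eq:oracle} holds with bound $e_0$, and the proof of Theorem~\ref{thm:main} goes through. All the estimated functions are now constant on grid cubes. Minimizing \eqref{eq:crit} is therefore a linear program with $O((nH)^d)$ variables and constraints. \qed

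\subsection{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:rootn}}
\ \\
\noindent\textbf{Proof of Theorem~\ref{thm:minimax}(i):}
Take $q=\ell/(\ell+\rho)$. Then $(1-q)\ell=q\rho=(1/\ell+1/\rho)^{-1}$, which tends to $\nu$ as $\ell\uparrow\ell_\alpha$. Apply Proposition~\ref{prop:pilot}, Theorem~\ref{thm:main} and Lemma~\ref{lem:events}(i). \qed

\smallskip\noindent\textbf{Proof of Theorem~\ref{thm:minimax}(ii):}
\textbf{Step 1: Construction.}
Let $f_0$ be the density on $\R_+^d$ proportional to $e^{|y|}(\sum_ie^{y_i})^{-d-1}$. It satisfies Assumption~\ref{as:env}, and $\log f_0\in\mathcal G$. In the coordinates $\tau=y_d$ and $x_i=y_i-y_d$, $i<d$, it equals $e^{-\tau}\varphi(x)$ with $\varphi$ smooth and positive. For a small constant $c_1$, put
\[
\eps=c_1n^{-\nu},\qquad J=\lfloor\eps^{-1/\alpha}\rfloor,\qquad T=\rho^{-1}\log(1/\eps).
\]
Choose a smooth $\psi\not\equiv0$ with compact support in $(0,1)^{d-1}$ and $\int\psi=0$. Choose a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For binary arrays $\omega$ indexed by $\{0,\dots,J-1\}^{d-1}$, define
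\[
f_\omega=e^{-\tau}\Big\{\varphi(x)+\eps\chi(\tau-T)\sum_k\omega_k\psi(Jx-k)\Big\}.
\]
For large $n$ these are densities of probability laws $P_\omega$.

\smallskip\noindent\textbf{Step 2: Membership in $\mathcal P$.}
Since $\eps J^\alpha\le1$, the function $\log(f_\omega/f_0)$ has bounded $C^\alpha$ norm. This gives Assumption~\ref{as:env} and the H\"older condition.

We check Assumption~\ref{as:rec} for large $|y|$. If $U_y$ misses the tube $\{x\in[0,1]^{d-1}\}$, then $f_\omega=f_0$ on $U_y$ and Lemma~\ref{lem:suff}(ii) applies. Otherwise the coordinates of $y$ differ by at most $1+|y|^{3/4}$, so $\theta=(1/d,\dots,1/d)$ is admissible. Along this direction $x$ is constant. Replacing $\chi$ by $1$ therefore makes $\log f_\omega$ affine on each segment. The replacement changes $\log f_\omega$ by $O(\eps)$, and only at points of the tube with $\tau\le T+1$. At those points $f_\omega^\rho\ge ce^{-\rho T}=c\eps$. Thus $P_\omega\in\mathcal P$ for $M$ and $C_0$ that do not depend on $n$ or $\omega$.

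\smallskip\noindent\textbf{Step 3: Separation and information.}
In the chart, $A_n=\{\min_iy_i\ge r\log n\}$. Adding $t$ to every coordinate multiplies $f_0$ by $e^{-t}$, and $\int\psi=0$. Hence $P_\omega(A_n)=n^{-r}$. Since $\nu/\rho<1\le r$, we have $\chi(\tau-T)=1$ on $A_n$ for large $n$. It follows that
\[
\TV\big(P_\omega(\cdot\mid A_n),P_{\omega'}(\cdot\mid A_n)\big)=\tfrac12\eps\|\psi\|_1J^{-(d-1)}|\omega-\omega'| .
\]
The Varshamov--Gilbert bound \citep[Lemma~2.9]{Tsy} provides at least $2^{J^{d-1}/8}$ arrays with pairwise distances at least $J^{d-1}/8$. Their stress laws are at least $\eps\|\psi\|_1/16$ apart. Bounding Kullback--Leibler divergence by $\chi^2$ divergence gives, for small $c_1$,
\[
\mathrm{KL}(P_\omega^{\otimes n}\|P_0^{\otimes n})\le Cn\eps^2e^{-T}=Cc_1^{1/\nu}\eps^{-(d-1)/\alpha}\le J^{d-1}/100 .
\]
By Fano's inequality, any rule for identifying the array has maximal error probability at least
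\[
1-\frac{J^{d-1}/100+\log2}{(J^{d-1}/8)\log2}\ge\frac12
\]
for large $n$. An estimator with error below $\eps\|\psi\|_1/32$ identifies the array, which proves the claim. \qed

\smallskip\noindent\textbf{Proof of Corollary~\ref{cor:rootn}:}
Take $q=\delta/2$ and $\ell=(1-\delta)/2$, and choose $\alpha$ so large that $\alpha(\ell_\alpha-\ell)\ge1/2$. By Lemma~\ref{lem:suff}(ii), $P\in\mathcal P(\alpha,1/q,M,C_0)$ for some $M$ and $C_0$. Use the pilot of Proposition~\ref{prop:pilot}, with $a=\infty$.

A cell with $|j|\le D$ that is not relevant is observed. By \eqref{eq:obs} and Proposition~\ref{prop:pilot}, the relative error on it is at most $e^Hk_n^{-\ell}$. So \eqref{eq:cell} holds on all cells with $|j|\le D$, and Step~4 of the proof of Theorem~\ref{thm:main} applies to every $A$ with $P(A)\ge n^{-r}$. Finally, $(1-q)\ell\ge1/2-3\delta/4$ and $q\rho=1$. \qed

\subsection{Proof of Theorem~\ref{thm:radial}}
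Write $R=\|\XX\|$, $\bar F(t)=P(R>t)$ and $t=t_n$. We have $\bar F(t)\sim t^{-s}\int\varphi_0/s$. Since $\bar F(t_n)$ is a uniform order statistic, $n\bar F(t_n)/k_n=1+O_P(k_n^{-1/2})$. Hence $t\asymp n^{q/s}$ with probability tending to one.

\smallskip\noindent\textbf{Step 1: Comparing power sums.}
Put $z_i=e^{-s-\gamma_i}$ and $c_i=t^{-s-\gamma_i}\varphi_i/\{(s+\gamma_i)\bar F(t)\}$. In probability, $\|c_0\|_1\to1$ and $\|c_i\|_1\to0$ for $i\ge1$. Given $R>t$, the density of $(\log(R/t),\XX/R)$ is
\begin{equation}\label{eq:raddens}
-\sum_ic_i(\phi)z_i^x\log z_i+O(t^{-\Gamma}e^{-sx}).
\end{equation}
Conditionally on $t_n$, the exceedances are independent draws from this law, so the fractions in $\widehat G_k$ have error $O_P(k_n^{-1/2})$. Integrating \eqref{eq:raddens} over $x>k$ gives $\|\widehat G_k-\sum_ic_iz_i^k\|_1=O_P(\eps_n)$. With probability tending to one, the true parameters are feasible in \eqref{eq:prony}. Therefore
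\[
\eps:=\max_{k<2N}\Big\|\sum_i\widehat c_i\widehat z_i^{\,k}-\sum_ic_iz_i^k\Big\|_1=O_P(\eps_n).
\]
For $\psi\in C^{2N-1}[0,1]$, take its Hermite interpolant at the $2N$ nodes $\widehat z_i,z_i$. In Newton's form, the $k$th coefficient is at most $\|\psi^{(k)}\|_\infty/k!$ in absolute value. The monomial coefficients of the $k$th basis polynomial have absolute sum at most $2^k$. Consequently,
\begin{equation}\label{eq:turan}
\Big\|\sum_i\widehat c_i\psi(\widehat z_i)-\sum_ic_i\psi(z_i)\Big\|_1\le e^2\eps\max_{k<2N}\|\psi^{(k)}\|_\infty .
\end{equation}
From now on we may assume that $\eps$ is small, $\|c_0\|_1\ge1/2$ and all $\|c_i\|_1\le2$.

\smallskip\noindent\textbf{Step 2: The leading term.}
Put $\widehat s=-\log\widehat z_0$, and suppose that $|\widehat s-s|>\underline\gamma/4$. The larger of $z_0$ and $\widehat z_0$ is then at distance at least $(1-e^{-\underline\gamma/4})z_0$ from all other nodes. A bump function in \eqref{eq:turan} bounds the norm of its coefficient by $C\eps<1/2$, a contradiction.

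So $|\widehat s-s|\le\underline\gamma/4$, and all nodes with $i\ge1$ are at most $e^{-3\underline\gamma/4}z_0$. Fix a smooth $\zeta$ that is $0$ on $[0,e^{-\underline\gamma/2}z_0]$ and $1$ on $[e^{-\underline\gamma/4}z_0,1]$. Applying \eqref{eq:turan} to $\zeta(z)$ and $(z-z_0)\zeta(z)$ gives
\begin{equation}\label{eq:lead}
\|\widehat c_0-c_0\|_1+|\widehat s-s|\le C\eps .
\end{equation}

\smallskip\noindent\textbf{Step 3: The other terms.}
Let $E(x)=-\sum_{i\ge1}c_iz_i^x\log z_i$, and define $\widehat E$ likewise. For $x\ge2N$, apply \eqref{eq:turan} to $\psi(z)=-(1-\zeta(z))z^x\log z$. This function is supported on $[0,e^{-\underline\gamma/4}z_0]$, and its derivatives of order less than $2N$ are bounded by $Cx^{2N}e^{-(s+\underline\gamma/4)x}$. Thus
\begin{equation}\label{eq:trans}
\|\widehat E(x)-E(x)\|_1\le C\eps e^{-(s+\underline\gamma/5)x},\qquad\|E(x)\|_1\le Ce^{-(s+\underline\gamma)x}.
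\end{equation}

\smallskip\noindent\textbf{Step 4: Conditioning.}
By \eqref{eq:regular}, $\mathcal S(u)\subset\{x>x_0\}$ with $x_0=\log(cu/t)$, and $P(\mathcal S(u))/\bar F(t)\ge c'e^{-sx_0}$. With probability tending to one, $x_0\ge2N$ for all $u\ge u_n$.

Multiplying the fitted density by $Z=e^{(\widehat s-s)x_0}$ does not change its conditional laws. Before the positive part is taken, the rescaled density differs from the sum in \eqref{eq:raddens} by
\[
e^{-sx_0}\big\{\widehat s\,\widehat c_0e^{-\widehat s(x-x_0)}-sc_0e^{-s(x-x_0)}\big\}+Z(\widehat E-E)(x)+(Z-1)E(x).
\]
For small $\eps$ we have $\widehat s\ge s/2$, $Z\le e^{\underline\gamma x_0/5}$ and $|Z-1|\le C\eps x_0e^{\underline\gamma x_0/5}$. By \eqref{eq:lead} and \eqref{eq:trans}, each of the three terms has $L^1$ norm at most $C\eps e^{-sx_0}$ on $\{x>x_0\}$. Taking the positive part does not increase the distance to the true density. Now \eqref{eq:norm} bounds the total variation by $C(\eps+t^{-\Gamma})=O_P(\eps_n)$, uniformly in $u\ge u_n$. \qed

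\section{Proofs of Technical Lemmas}
\noindent\textbf{Proof of Lemma~\ref{lem:suff}:}
(i) For large $r_0$, \eqref{eq:GDmodel} gives $\lambda(y,w)=\text{const}-sy+\log\varphi^\star(w)+O(e^{-\gamma y})$ on the chart. The function $\log\varphi^\star$ is bounded, and $e^{-\gamma y}\asymp f^{\gamma/s}$. Take $\theta=1$ and $\gamma_1=\gamma_2=0$.

(ii) Fix $\theta$ and an expansion of order $\Gamma$ along it. For $\eta>0$, the set $\{\vartheta\in\Delta:\vartheta\ge(1-\eta)\theta\}$ is a neighborhood of $\theta$ in $\Delta$. Let $y/|y|$ belong to it, with $|y|$ large. Then $|y|^{3/4}\theta\le y$.

Put $t_0=(1-2\eta)|y|$. Every $x\in U_y$ can be written as $x'+t_0\theta$ with $x'\ge0$ and $|x'|\le3\eta|y|$. If $\eta$ is small, \eqref{eq:exp} applies at $(x',t_0+t)$ for all $t\ge0$, with error at most $Ce^{-\Gamma|y|/2}$. The approximating function of $t$ is annihilated by $(\frac d{dt})^2\prod_i(\frac d{dt}+\gamma_i)$. Since $f\ge e^{-C_0(1+2|y|)}$ on $U_y$, the error is at most $Cf^\rho$ for any $\rho\le\Gamma/(4C_0)$, where $C_0$ is the original constant of Assumption~\ref{as:env}.

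Finitely many of these neighborhoods cover $\Delta$. Take the smallest of their orders $\Gamma$, and then enlarge $M$ and $C_0$. If $\lambda\in\mathcal G$, the order can be prescribed in advance. \qed

\smallskip\noindent\textbf{Proof of Lemma~\ref{lem:closure}:}
Linearity is clear. The derivative bounds follow from the chain rule; in (b) one uses that the ratios $e^{u_k}/\sum_ic_ie^{u_i}$ are bounded.

Fix $\theta$. The terms $\beta$ and $b_0$ in \eqref{eq:exp} are determined by letting $t\to\infty$, so they do not depend on $\Gamma$. Call a function of $(x,w,t)$ a \emph{transient} if it has expansions as in \eqref{eq:exp} of every order, with $\beta=0$ and $b_0=0$. Transients are closed under sums, products, and multiplication by functions of $(x,w)$ bounded by $Ce^{C|x|}$. Each transient is at most $e^{-ct}$ in absolute value for $t\ge C(1+|x|)$, if $C$ is large. Taylor's theorem therefore gives the following rule. If $E$ is a vector of transients, $b(x,w)$ stays in a compact set, and $G$ is smooth near that set, then $G(b+E)-G(b)$ is a transient. In particular, with $\beta_k$ and $b_{k0}$ taken from the expansion of $u_k$,
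\[
e^{u_k(x+t\theta,w)}=e^{\beta_kt+b_{k0}(x,w)}(1+\text{transient}).
\]
For (a), if $\theta_i=0$ take $b_0=u(x_i)$. If $\theta_i>0$, each $e^{-\gamma_k(x_i+t\theta_i)}$ is a transient and the rule applies.

For (b), let $\beta=\max_k\beta_k$ and $b=\sum_{k:\beta_k=\beta}c_ke^{b_{k0}}$. Letting $t\to\infty$ in the hypothesis gives $b\ge c\max_{k:\beta_k=\beta}e^{b_{k0}}$, so $|\log b|\le C(1+|x|)$. The sum equals $e^{\beta t}b\,(1+\text{transient})$, and the rule applies to $\log(1+\cdot)$.

For (c), we have $\beta_k\le0$. If $\beta_k<0$, then $e^{u_k}$ is a transient. If $\beta_k=0$, it is $e^{b_{k0}}\in[0,1]$ plus a transient. The rule applies once more. \qed

\smallskip\noindent\textbf{Proof of Lemma~\ref{lem:events}:}
(i) The event $A$ is an upper set in $\mathcal E$. If it meets $Q_j$, it therefore contains the part of $Q_{j+(1,\dots,1)}$ on which all signs are positive. These parts are disjoint for distinct $j$, and each has mass at least $c\pi(j)$ by \eqref{eq:compare}. Hence $P(\bar A)\le CP(A)$, with $C$ depending only on $C_0$ and $d$.

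(ii) The condition $P(\mathcal S(u))\le n^{-q}$ forces $u\to\infty$. By \eqref{eq:regular}, the cells that meet $\mathcal S(u)$ lie in $\{\|z\|>cu/e\}$, whose mass is $O(u^{-s})=O(P(\mathcal S(u)))$. This proves the first claim.

For the second, let $t_n$ be the SSGEN threshold, let $\varphi^{(t_n)}$ be the angular density above it, and let $\widehat s$ and $\widehat\varphi$ be the estimates. With $T=\log(t_n/r_0)$ and $\bar F(t)=P(\|\XX\|>t)$, \eqref{eq:GDmodel} gives
\[
\frac{\widetilde f(y,w)}{f(y,w)}=\frac{k_n}{n\bar F(t_n)}\cdot\frac{\widehat s}{s}\,e^{-(\widehat s-s)(y-T)}\cdot\frac{\widehat\varphi(w)}{\varphi^{(t_n)}(w)}\,\big\{1+O(t_n^{-\gamma}+e^{-\gamma y})\big\}.
\]
The first factor is $1+O_P(k_n^{-1/2})$, and $\varphi^{(t_n)}$ is bounded away from zero with probability tending to one. Uniformly over cells with $\pi(j)\ge n^{-q}/2$, we have $|y-T|=O_P(\log n)$ and $t_n^{-\gamma}+e^{-\gamma y}=O_P(\pi(j)^{\gamma/s})$. Thus $\|\widetilde f/f-1\|_{1,j}=O_P(k_n^{-m}\log n+k_n^{-\ell}+\pi(j)^{\gamma/s})$ uniformly over these cells, which implies Assumption~\ref{as:pilot}. \qed

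\end{document}
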